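# Finitely Many Weights Suffice for Consistent Confounding Robust Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimator of Ishikawa and He (2023) for the worst-case policy value of a confounded offline contextual bandit. Its consistency has been proved by combining infinite-dimensional strong duality with the theory of M-estimation. We give an elementary proof that needs neither. We fix finitely many weight functions, apply the law of large numbers to their moments, and mix them by a linear program. This one argument proves consistency of policy evaluation, of concave policy learning, and of the estimated parameters. It gives almost sure convergence and needs no envelope condition. We also give a self-contained proof of the condition for zero specification error.

## 1 INTRODUCTION

When logged actions depend on unrecorded variables, the data do not determine the value of a new policy. Sensitivity analysis therefore reports the smallest value compatible with a model of confounding, such as that of Tan (2006). A sharp bound must respect conditional moment constraints on the inverse probability weights (Dorn and Guo, 2023).

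Ishikawa and He (2023), henceforth IH, approximate these constraints by finitely many kernel conditional moment constraints (KCMC). Their Theorem 1 tells when this approximation is exact. Their main statistical result, Theorem 3, gives consistency of policy learning over a concave class. It contains their Theorem 2, on policy evaluation, as the case of a single policy.

Their consistency proof minimizes the weights out of the Lagrangian. This leaves a nonlinear random loss, whose sample average must be controlled uniformly. In this paper we keep the weights. For a fixed weight the Lagrangian is affine in every parameter, so only its coefficients need to converge.

**Our contributions.** First, we prove the consistency theorem from monotone convergence, compactness, the ordinary strong law of large numbers, and duality for finite linear programs. Equality of the population primal and dual values is a by-product.

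Second, we observe that a concave policy class is necessarily affine. Policy learning is then no harder to analyze than policy evaluation.

Third, we reduce the theorem on specification error to one duality inequality, which we prove directly.

**Related work.** IH use strong duality under Slater's condition, followed by a uniform law of large numbers and a consistency lemma from van de Geer (2000). The extended version (Ishikawa, He and Kanamori, 2023) also proceeds through duality and M-estimation. On an open parameter domain, the uniform law can be replaced by the convexity lemma (Rockafellar, 1970, Theorem 10.8), as in Hjort and Pollard (1993) and Brunel (2025). Closest in spirit to our argument is King and Wets (1991), who prove epi-consistency by applying a law of large numbers for random sets to the epigraphs of conjugate functions. Lam, Liu and Singham (2024) treat sampled weight problems with moment constraints through strong duality.

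To yield the theorem of IH, the M-estimation, convexity and epi-consistency routes each need a convergence theorem for random functions or sets, together with a separate duality theorem. We remove the former and reduce the latter to linear programming.

The individual devices we use are classical. Finite covers in consistency proofs go back to Wald (1949), and covering followed by mixing is familiar from minimax theory (Fan, 1953). The passage from a sphere to its exterior is the argument of Hjort and Pollard (1993, Lemma 2). Our Lemma 2 includes an elementary case of the interchange of infimum and integral (Rockafellar, 1968).

## 2 BACKGROUNDS AND PROBLEM SETTINGS

### 2.1 Observations and Policies

We observe i.i.d. copies of $Z=(Y,T,X)$, consisting of a reward, an action and a context. Put $S=(T,X)$. We write $\mathbb E_n$ for the sample average and $\mathbb E_\infty=\mathbb E$ for the expectation. As in IH, the propensity $p_{\rm obs}(t|x)$ is known.

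A *concave policy class* is a family of conditional densities or mass functions $\pi_\beta(t|x)$, indexed by a finite-dimensional convex set $\mathcal B$. For all $y,t,x$, the map $\beta\mapsto\pi_\beta(t|x)$ is continuous and $\beta\mapsto\pi_\beta(t|x)y$ is concave. Define
$$r_\beta=\frac{\pi_\beta(T|X)}{p_{\rm obs}(T|X)}\,Y .$$
For policy evaluation, $\mathcal B$ is a single point and we write $r$. In that case $\pi$ need not be a density, so treatment contrasts are included.

### 2.2 Uncertainty Sets and Lower Bounds

Let $\gamma\ge0$. Let $f_s(u)\in(-\infty,\infty]$ be jointly measurable and convex in $u$, with $f_s(1)=0$. Following the errata of IH, we enforce nonnegative weights by setting $f_s(u)=\infty$ for $u<0$. Both box and f-divergence constraints have this form.

Let $\psi=\psi(S)\in\mathbb R^D$ be a fixed feature vector. We take $r_\beta$ and $\psi$ to be integrable, as their means occur in the primal and dual objectives of IH.

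For $n\le\infty$, the KCMC lower bound is
$$V_n(\beta)=\inf\bigl\{\mathbb E_n[wr_\beta]:\ \mathbb E_n[f_S(w)]\le\gamma,\ \ \mathbb E_n[(1-w)\psi]=0\bigr\}. \tag{1}$$
The infimum is over measurable $w=w(Z)$ for which the expectations are defined. Our $w$ is the rescaled weight $\tilde w$ of IH. Thus $V_n$ is their $\hat V^{\rm KCMC}_{\inf}$ for finite $n$, and $V_\infty$ is their $V^{\rm KCMC}_{\inf}$.

The bound $V^{\rm CMC}$ is defined like $V_\infty$, with the last constraint strengthened to $\mathbb E[w|S]=1$.

## 3 FINITE FAMILIES OF TEST WEIGHTS

For $\theta=(\beta,\lambda,\eta)$ in $\Theta=\mathcal B\times[0,\infty)\times\mathbb R^D$, let
$$l_\theta(u)=ur_\beta+\lambda(f_S(u)-\gamma)+(1-u)\eta^\top\psi,\qquad g_\theta=\inf_{u\in\operatorname{dom}f_S}l_\theta(u).$$
The dual objective is $G_n(\theta)=\mathbb E_n[g_\theta]$. It takes values in $[-\infty,\infty)$, since $g_\theta\le l_\theta(1)\le r_\beta$. For $\lambda>0$,
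$$-g_\theta=\lambda\gamma-\eta^\top\psi+\lambda f_S^*\!\left(\frac{\eta^\top\psi-r_\beta}{\lambda}\right)$$
is the loss of IH, with $(\lambda,\eta)=(\eta_f,\eta_{\rm KCMC})$. We admit $\lambda=0$, as their errata do. By concavity, a (unique) dual solution over $\lambda>0$ remains one over $\lambda\ge0$.

Averaging $g_\theta\le l_\theta(w)$ for a feasible $w$ gives weak duality:
$$G_n(\beta,\lambda,\eta)\le V_n(\beta). \tag{2}$$

A *test weight* is a bounded measurable $w$ for which $f_S(w)$ is finite and integrable. It need not satisfy the constraints in (1). For a nonempty finite set $J$ of test weights, put
$$L_n^J(\theta)=\min_{w\in J}\mathbb E_n[l_\theta(w)]\ \ge\ G_n(\theta). \tag{3}$$

Inequality (2), at a single point $\theta$, bounds the estimator from below. To bound it from above, we show that a mixture of the weights in one nonrandom set $J$ is feasible and nearly optimal for all large $n$.

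## 4 THEORETICAL ANALYSIS

We state the results in the order of IH. All proofs are in the appendices, and the main one is Appendix A.

### 4.1 Specification Error

Fix a policy. For a measurable real function $h$, define $g_{\lambda,h}$ like $g_\theta$, with $h(S)$ in place of $\eta^\top\psi$. The dual problem for $V^{\rm CMC}$ maximizes $H(\lambda,h)=\mathbb E[g_{\lambda,h}]$.

IH rely on Slater's condition, which we use in the following explicit form: $\gamma>0$, and $1$ lies in the relative interior of $\operatorname{dom}f_S$ almost surely. For box constraints the value of $\gamma$ is immaterial.

**Theorem 1 (No specification error).** *Under Slater's condition, suppose that $(\lambda^*,h^*)$ maximizes $H$ and that $h^*\in\operatorname{span}\{\psi_1,\dots,\psi_D\}$. Then $V_\infty=V^{\rm CMC}$.*

### 4.2 Consistency of Policy Evaluation and Learning

Slater's condition is not assumed here. IH impose four conditions on their loss: continuity, integrability, uniqueness of the optimum, and a local integrable envelope. We keep the third.

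**Assumption 1 (Unique dual solution).** *$G_\infty$ has exactly one maximizer $\theta_0=(\beta_0,\lambda_0,\eta_0)$ on $\Theta$.*

**Theorem 2 (Consistency of policy evaluation).** *For a fixed policy satisfying Assumption 1, almost surely $V_n\to V_\infty$, and every sequence of empirical dual solutions converges to $(\lambda_0,\eta_0)$.*

This is the one-point case of the main theorem.

**Theorem 3 (Consistency of concave policy learning).** *Let a concave policy class satisfy Assumption 1, and let $\{\theta\in\Theta:\|\theta-\theta_0\|\le\rho\}$ be compact for some $\rho>0$. Then $\beta_0$ maximizes $V_\infty$, and the following hold almost surely.*

1. *$\sup_{\beta}V_n(\beta)\to V_\infty(\beta_0)=G_\infty(\theta_0)$. In particular, $V_n(\hat\beta_n)\to V_\infty(\beta_0)$ for any maximizers $\hat\beta_n$ of $V_n$.*
2. *If also $(\hat\lambda_n,\hat\eta_n)$ maximizes $G_n(\hat\beta_n,\cdot,\cdot)$, then $\hat\theta_n=(\hat\beta_n,\hat\lambda_n,\hat\eta_n)\to\theta_0$.*

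The compactness holds whenever $\mathcal B$ is closed or open. IH use it in their proof without listing it as a hypothesis. Appendix C shows that, under their listed hypotheses, part 1 holds without it, whereas part 2 can fail.

## 5 CONCLUSION

Consistency of the KCMC estimator comes down to the convergence of finitely many sample means at each level of accuracy. The same finite family of weights locates the optimal parameters and supplies a nearly optimal feasible weight. We have not addressed the rates or the nonconcave policy classes studied by Ishikawa, He and Kanamori (2023).

## A Consistency of Policy Evaluation and Learning

### A.1 Three Lemmas

**Lemma 1 (Concave policy classes are affine).** *Almost surely, $r_\beta$ is affine in $\beta$, with integrable coefficients.*

*Proof.* If the only reward value is $0$, then $r_\beta=0$. Otherwise fix a reward value $y\ne0$. The function
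$$t\mapsto y\bigl(\pi_{(\beta+\beta')/2}-\tfrac12\pi_\beta-\tfrac12\pi_{\beta'}\bigr)(t|x)$$
is nonnegative and has total mass zero, so it vanishes almost surely at $(T,X)$. Apply this to all pairs from a countable dense subset of $\mathcal B$. By continuity, $\pi_\beta(T|X)$ is almost surely affine in $\beta$, and so is $r_\beta$. The coefficients can be taken to be linear combinations of finitely many of the integrable variables $r_\beta$. ∎

Hence $L_n^J$ is a minimum of finitely many affine functions of $\theta$, whose coefficients are averages of integrable variables. In particular, it is continuous and concave.

**Lemma 2 (Covering).** *Let $n\le\infty$. If $G_n<c$ on a compact set $K\subseteq\Theta$, then $L_n^J<c$ on $K$ for some finite set $J$ of test weights.*

*Proof.* Fix $\theta$ and list the rationals as $u_1=1,u_2,\dots$. Let $w_k(Z)$ be the first minimizer of $l_\theta$ among those $u_j$ with $j\le k$ and $|f_S(u_j)|\le k$. This is a test weight.

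A convex function on an interval containing $1$ has the same infimum over the rational points of that interval. Thus $l_\theta(w_k)\downarrow g_\theta$. Since $l_\theta(w_1)$ is integrable, monotone convergence gives $\mathbb E_n[l_\theta(w_k)]\downarrow G_n(\theta)$.

The relatively open sets $\{\theta:\mathbb E_n[l_\theta(w)]<c\}$, indexed by test weights $w$, therefore cover $K$. Take a finite subcover. ∎

**Lemma 3 (Mixing).** *Fix $n\le\infty$ and $\beta$. If $L_n^J(\beta,\lambda,\eta)\le c$ for all $\lambda\ge0$ and $\eta$, then some convex combination of the weights in $J$ is feasible in (1) and has objective at most $c$. In particular, $V_n(\beta)\le c$.*

*Proof.* Consider maximizing $\tau$ over $(\tau,\lambda,\eta)$, subject to $\lambda\ge0$ and $\tau\le\mathbb E_n[l_{(\beta,\lambda,\eta)}(w)]$ for $w\in J$. This finite linear program is feasible and has value at most $c$. Its dual therefore has a solution of the same value. That solution is a probability vector $(p_w)_{w\in J}$ with
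$$\sum_w p_w\mathbb E_n[wr_\beta]\le c,\qquad \sum_w p_w\mathbb E_n[f_S(w)]\le\gamma,\qquad \sum_w p_w\mathbb E_n[(1-w)\psi]=0 .$$
Since $f_S$ is convex, $\sum_w p_ww$ is the required weight. ∎

### A.2 Proof of Theorems 2 and 3

Put $v=G_\infty(\theta_0)$. Uniqueness forces $v>-\infty$, so $g_{\theta_0}$ is integrable. Fix $\delta>0$ and a small $\rho>0$. Let $K$ and $\Sigma$ be the compact sets of points of $\Theta$ at distance at most $\rho$ and exactly $\rho$ from $\theta_0$.

**Step 1: choose the weights.** We have $G_\infty<v+\delta$ on $K$ and $G_\infty<v$ on $\Sigma$. Apply Lemma 2 to both inequalities, and let $J$ be the union of the two families. Since $L_\infty^J$ is continuous and $\Sigma$ is compact, there is $c<v$ such that, for $n=\infty$,
$$L_n^J<v+\delta\ \text{ on }K,\qquad L_n^J<c\ \text{ on }\Sigma,\qquad G_n(\theta_0)>c. \tag{4}$$

**Step 2: pass to the sample.** By the strong law, almost surely $G_n(\theta_0)\to v$ and the finitely many coefficients of $L_n^J$ converge to those of $L_\infty^J$. As $K$ and $\Sigma$ are compact, (4) holds for all large $n$. From now on, $n$ is either that large or infinite.

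The concave function $L_n^J$ exceeds $c$ at $\theta_0$, by (3), and is below $c$ on $\Sigma$. Every segment from $\theta_0$ to a point of $\Theta\setminus K$ crosses $\Sigma$. Hence
$$L_n^J(\theta)<c\quad\text{whenever }\|\theta-\theta_0\|\ge\rho. \tag{5}$$

**Step 3: the values.** By (4) and (5), $L_n^J<v+\delta$ on all of $\Theta$. Weak duality and Lemma 3 give
$$G_n(\theta_0)\le V_n(\beta_0)\le\sup_\beta V_n(\beta)\le v+\delta .$$
Let $\delta\downarrow0$ along a sequence. The case $n=\infty$ gives $V_\infty(\beta_0)=\sup_\beta V_\infty(\beta)=v$. The case of large finite $n$ gives $\sup_\beta V_n(\beta)\to v$. This proves part 1.

**Step 4: the parameters.** Suppose that $G_n(\hat\theta_n)<c$. Then $G_n<c$ on the compact slice $\{\theta\in K:\beta=\hat\beta_n\}$, and Lemma 2 gives a family $J'$ with $L_n^{J'}<c$ there. Together with (5), this gives $L_n^{J\cup J'}(\hat\beta_n,\cdot,\cdot)<c$ everywhere. By Lemma 3,
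$$V_n(\hat\beta_n)\le c<G_n(\theta_0)\le V_n(\beta_0),$$
contradicting the choice of $\hat\beta_n$.

So $L_n^J(\hat\theta_n)\ge G_n(\hat\theta_n)\ge c$, and (5) yields $\|\hat\theta_n-\theta_0\|<\rho$. Letting $\rho\downarrow0$ along a sequence proves part 2. Theorem 2 is the case in which $\mathcal B$ is a point. ∎

**Remark.** The supplement of IH phrases uniqueness in terms of the pair formed by a maximizer of $V_\infty$ and a dual solution at that maximizer. This implies Assumption 1. Indeed, Theorem 2 gives $G_\infty(\theta_0)=V_\infty(\beta_0)$ for that pair. By (2), any $\theta$ with $G_\infty(\theta)\ge G_\infty(\theta_0)$ is then such a pair too, so it equals $\theta_0$.

## B Specification Error

**Proof of Theorem 1.** Write $h^*=\eta^{*\top}\psi$. By Lemma 4 below, weak duality (2), and inclusion of the feasible sets,
$$V^{\rm CMC}\le H(\lambda^*,h^*)=G_\infty(\lambda^*,\eta^*)\le V_\infty\le V^{\rm CMC}.\qquad∎$$

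IH invoke strong duality for both the CMC and the KCMC problem. The chain above needs it only for the former, and we now prove that case.

**Lemma 4 (No duality gap).** *Under Slater's condition, $V^{\rm CMC}\le\sup H$.*

*Proof.* Take a real $c$ and $\delta>0$ with $\sup H<c-\delta$. We claim that each $\lambda\ge0$ admits a test weight $w$ with
$$\mathbb E[w|S]=1,\qquad \mathbb E[wr+\lambda(f_S(w)-\gamma)]<c. \tag{6}$$
The claim suffices. Since $\gamma>0$, the weight $1$ satisfies (6) for all large $\lambda$, and finitely many weights cover the remaining compact interval of $\lambda$. Lemma 3, with $\psi=0$, mixes them into a CMC-feasible weight of objective at most $c$.

To prove the claim, fix $\lambda$ and put
$$A_w=\mathbb E[wr+\lambda(f_S(w)-\gamma)\mid S],\qquad B_w=\mathbb E[1-w\mid S]\le1 .$$
Let $M=\sup_{a\in\delta\mathbb Z}\mathbb E[g_{\lambda,a}|S]$, where $a$ is a constant multiplier. Then $M\le\mathbb E[r|S]$. Choosing $h(S)$ as the first grid point, in a fixed enumeration, that comes within $\varepsilon$ of this supremum shows that $\mathbb E[M]\le\sup H$. So for large $k$, the integrable function $C=\max(M,-k)+1/k$ satisfies $C>M$ and $\mathbb E[C]<c-\delta$.

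Form a countable family of test weights of two kinds:

- the weights $w_k$ from the proof of Lemma 2, for each constant multiplier $a\in\delta\mathbb Z$;
- for each rational $u$ and positive integer $k$, the weight equal to $u$ where $|f_S(u)|\le k$ and to $1$ elsewhere.

Fix a value $s$ of $S$ outside a null set. By conditional monotone convergence, every grid point $a$ has a *witness* in this family, meaning a weight with $A_w+aB_w<C$. Call $a$ *low* if it has a witness with $B_w\ge0$, and *high* if it has one with $B_w\le0$.

If $\operatorname{dom}f_s=\{1\}$, every grid point is both low and high. Otherwise the domain contains rationals on both sides of $1$. Weights of the second kind then show that all sufficiently negative points are low and all sufficiently positive points are high. In either case there is a low $a$ such that $a+\delta$ is high.

Let $w,w'$ be the corresponding witnesses. Choose $p\in[0,1]$ with $pB_w+(1-p)B_{w'}=0$, taking $p=1$ if $B_w=B_{w'}=0$. Then
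$$pA_w+(1-p)A_{w'}=p(A_w+aB_w)+(1-p)\bigl(A_{w'}+(a+\delta)B_{w'}\bigr)+\delta pB_w<C+\delta .$$

Selecting the first such triple $(a,w,w')$ partitions the values of $S$ into countably many measurable cells. Use the weight $pw+(1-p)w'$ on the union $U_N$ of the first $N$ cells, and the weight $1$ elsewhere. The result is bounded and has conditional mean $1$. Its $f_S$-value has an integrable upper bound by convexity and a nonnegative conditional mean by Jensen's inequality. It is therefore a test weight.

For this weight, the second expectation in (6) is at most
$$\mathbb E[(C+\delta)\mathbf 1_{S\in U_N}]+\mathbb E[(r-\lambda\gamma)\mathbf 1_{S\notin U_N}].$$
As $N\to\infty$, this tends to $\mathbb E[C]+\delta<c$, which proves the claim. ∎

## C Policy Sets That Are Not Locally Closed

### C.1 Convergence of the Values

Let $\mathcal B$ be any finite-dimensional convex set. Keep Assumption 1, and suppose that $G_\infty(\beta,\cdot,\cdot)$ is finite somewhere for each $\beta$. The integrability condition of IH implies this. We show that part 1 of Theorem 3 still holds.

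If the only reward value is $0$, uniqueness forces $\mathcal B$ to be a point. Otherwise, the proof of Lemma 1 shows that $\beta\mapsto\pi_\beta(T|X)/p_{\rm obs}(T|X)$ maps $\mathcal B$ affinely into the unit ball of a finite-dimensional subspace of $L^1$. Using the image as the parameter, we may assume that $\mathcal B$ is bounded. Extend $r_\beta$ affinely to its closure.

Choose $\theta_1$ with $G_\infty(\theta_1)$ finite and with policy parameter in the relative interior of $\mathcal B$. For $\theta\in\overline\Theta$ and $0<t<1$, the point $(1-t)\theta+t\theta_1$ lies in $\Theta$. Concavity and $t\downarrow0$ give $G_\infty(\theta)\le G_\infty(\theta_0)$.

By the proof of Lemma 2, $G_\infty$ is an infimum of affine functions. Its maximizers on $\overline\Theta$ thus form a closed convex set. If this set were unbounded, it would contain a ray from $\theta_0$. Since $\mathcal B$ is bounded, $\beta$ would be constant on the ray. The ray would then lie in $\Theta$, contradicting uniqueness.

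Hence $G_\infty<G_\infty(\theta_0)$ on a sufficiently large sphere about $\theta_0$ in $\overline\Theta$. Steps 1–3 apply on $\overline\Theta$ with that radius and give part 1.

### C.2 Failure of Parameter Convergence

**Example 1 (A policy set with a missing edge).** Let $T$ and $Y$ be independent and uniform on $\{\pm1\}$, with no context. Take $\psi=1$, $\gamma=1/4$, $f(u)=(u-1)^2$ for $u\ge0$, and
$$\mathcal B=\{(0,0)\}\cup\bigl([0,1]\times(0,1]\bigr),\qquad \pi_{(a,b)}(t)=(1+bt)/2 .$$
Then $r_\beta=(1+bT)Y$. For large $n\le\infty$, the Cauchy–Schwarz inequality gives
$$V_n(\beta)=\mathbb E_n[r_\beta]-\tfrac12\operatorname{sd}_n(r_\beta),$$
where $\operatorname{sd}_n$ is the standard deviation under $\mathbb E_n$. The infimum is attained by the positive weight $1-(r_\beta-\mathbb E_n r_\beta)/(2\operatorname{sd}_n(r_\beta))$.

Thus $V_\infty=-\frac12\sqrt{1+b^2}$ has the unique maximizer $(0,0)$. At that policy, $G_\infty=-\lambda/4-(1+\eta^2)/(4\lambda)$ near $(\lambda,\eta)=(1,0)$. So $(1,0)$ is the unique dual solution, with value $-\frac12$. All variables are bounded, and the four conditions of IH hold on $\lambda>0$.

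The derivative of $V_n$ in $b$ at $0$ is $\mathbb E_n[TY-T/2]+o_p(n^{-1/2})$. By the central limit theorem, it is positive with probability tending to $1/2$. On that event $V_n$ has a maximizer $(1,\hat b)$ with $\hat b>0$, at distance at least $1$ from $\beta_0$. The compactness hypothesis therefore cannot be omitted from part 2 of Theorem 3.
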